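# Greedy Fair Selection with a Soft Minimum over Category Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection of $k$ diverse items is cheap, but across $M$ overlapping categories it can be arbitrarily far from optimal. The strongest guarantees for constrained determinant maximization instead come from convex programs over the whole pool. We ask how many greedy steps such a program is worth. We attach a price to each category and score a shortlist by a soft minimum over all price vectors. One-item greedy on this score cannot stall. After $\tilde O(k+M)$ steps, a number independent of the pool size, the shortlist carries a determinantal distribution on $k$-subsets that meets the quotas in expectation to any prescribed accuracy. Its expected log-determinant is within $1+\varepsilon$ per item of the best fair subset, matching Nikolov's unconstrained guarantee. For disjoint categories the shortlist contains an exactly feasible subset of essentially the same quality. Neither term in the step count can be removed. The principle applies to every family of monotone submodular functions that depends convexly on $M$ parameters. In particular, greedy attains $1-1/e-\varepsilon$ against the worst member of the family once the budget exceeds $M$ by a polylogarithmic factor.

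## 1 Introduction

A training budget often covers only a small part of a labeled pool. The chosen items should differ from one another, and they should serve every category. When an item carries several labels, the two requirements cannot be handled one category at a time.

Xu, Zhang and Nguyen [1] study this problem with a log-determinant for diversity and a soft minimum over categories. They show that exact-minimum greedy, even with swaps, has unbounded loss on near-duplicates that share labels. Their Stiefel relaxation sometimes escapes the trap, but it costs many greedy runs and has no rounding guarantee. They also use it to screen the pool down to a shortlist.

The difficulty seems inherent in adding one item at a time. Fair selection contains bipartite matching, where an improvement may require a long augmenting path and no single new item helps. This leaves two questions. Is there a score under which one item always makes progress? How many such steps recover the guarantee of a convex relaxation?

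**Contributions.**

1. **A soft minimum that cannot stall.** We take the soft minimum over a continuum of category prices. If a group of items improves the score substantially, then a single item raises the soft minimum by nearly its share, up to an explicit cap (Theorem 1). This gives greedy guarantees for all convex families of monotone submodular functions (Theorem 2).
2. **Fair selection in $\tilde O(k+M)$ steps.** For arbitrary overlap and any Lipschitz concave reward on category counts, greedy reaches loss $1+\varepsilon$ per item (Theorem 3). Nesting an unconstrained design algorithm inside a cutting-plane search over prices would collect $\tilde O(kM)$ items.
3. **What the guarantee costs.** The step count is optimal up to polylogarithmic factors among deterministic procedures. For $M\le k$, the part of the running time that is linear in the pool size is within polylogarithmic factors of one ordinary greedy run. On distributed data, only $\tilde O(k+M)$ items are broadcast (Section 6).

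## 2 Background and Related Work

**Determinantal selection.** Nikolov [2] approximates the largest $k\times k$ principal minor within $e^{k+o(k)}$. Under partition constraints, Nikolov and Singh [3] estimate the optimum within $e^{O(k)}$, and recent algorithms find a subset of that quality [4, 5, 6]. These methods begin with a relaxation over the whole pool. Without categories, greedy design algorithms going back to Wynn need only near-linearly many steps [7, 8, 9]. The last stage of our analysis follows their pattern, and our treatment of partitions follows the capacity argument of [3].

**Shortlists and communication.** Composable coresets build a shortlist in one round. At polynomial size they must lose a factor $k^{\Omega(k)}$ [10], and constrained versions achieve $k^{O(k)}$ [11]. With interaction, Blikstad et al. [12] solve bipartite matching by exchanging near-linearly many edges. Each edge is a linear constraint on the dual, so Grünbaum's inequality [13] shows that a violated edge removes a constant fraction of its volume. We borrow this volume viewpoint. In our setting, however, the prices at which an item is useful need not contain a half-space, and Grünbaum's inequality does not apply.

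**Robust aggregation.** SATURATE [14] handles a finite list of submodular objectives by multiplying the budget by a logarithm of their number. On a net of an $M$-parameter family, that factor is at least of order $M$. Udwani [15] approaches $1-1/e$ when the number of objectives is below the budget by a polylogarithmic factor. Theorem 2 replaces the number of objectives by the dimension of a convex family, and the dimension enters the budget additively.

**Log-concave measures.** In place of Grünbaum's inequality we couple a few copies of a log-concave vector so that their average is nearly constant. The construction uses Eldan's stochastic localization [16], with the covariance estimate of Bizeul and Klartag [17]. It elaborates Maurey's martingale splitting, used in [17, 18]. Representations by few summands are also the subject of Talagrand's convexity problem [19]. We prove the form we need, without optimizing exponents.

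## 3 Category Prices

Logarithms are natural, and $C,c$ denote positive absolute constants. The notation $\tilde O$ hides powers of $1/\varepsilon$ and of the logarithmic factor $L$ in Theorem 3.

**The objective.** Item $i\in[n]$ has a feature vector $u_i\in\mathbb R^p$ with $\|u_i\|\le1$ and a label vector $\chi_i\in\{0,1\}^M$. Let $K=UU^\top+\rho I$, where $U$ has rows $u_i$ and $0<\rho\le1$. Then $\rho^k\le\det K_S\le2^k$ for $|S|=k$. Write $\mathbf n(S)=\sum_{i\in S}\chi_i$ for the vector of counts $n_q(S)$.

Let $h:[0,k]^M\to\mathbb R$ be concave, with $|h(y)-h(y')|\le a\|y-y'\|_1$ for some $a\ge1$. Define
$$
\Phi(S)=\log\det K_S+h(\mathbf n(S)),\qquad \Phi^\star=\max_{|S|=k}\Phi(S).
$$
Algorithm 1 of [1] maximizes this objective, with $h$ a soft minimum and $a=2\log(1/\mathrm{LO})$ for the membership floor $\mathrm{LO}$. The exact minimum and penalized quotas are also covered. For a distribution $\mu$ on $k$-subsets, put
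$$
\Phi(\mu)=\mathbb E_\mu\log\det K_S+h(\mathbb E_\mu\mathbf n(S)).
$$

**Prices.** Let $\mathcal Z=[-a,a]^M$ and $g(z)=\max_{y\in[0,k]^M}\{h(y)-z\cdot y\}$. The minimax theorem gives
$$
\min_{z\in\mathcal Z}\{g(z)+z\cdot y\}=\max_{y'}\{h(y')-a\|y-y'\|_1\}=h(y).\tag{1}
$$

**The score of a shortlist.** A shortlist is a multiset $B$ with multiplicities $b_i$. It always contains a starting set $B_0$ of $k$ distinct items. Define
$$
P(x)=\sum_{|S|=k}\det K_S\prod_{i\in S}x_i,\qquad
\varphi(B,z)=g(z)+\log P\big((b_ie^{z\cdot\chi_i})_i\big),\qquad
V(B)=\min_{z\in\mathcal Z}\varphi(B,z).\tag{2}
$$
At a minimizing price $z$, let $\mu_B(S)\propto\det K_S\prod_{i\in S}b_ie^{z\cdot\chi_i}$. This is a determinantal point process of size $k$ supported on the shortlist.

**Proposition 1 (From a shortlist to subsets).** *If $|B|=N$, then $\Phi(\mu_B)\ge V(B)-k\log(N/k)-k$.*

It therefore suffices to build a short list on which $V$ is large. Most of the argument uses only two properties of $\varphi$.

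**Definition 1 (Priced family).** Let $\mathcal Z\subset\mathbb R^M$ be a convex body. A real function $\varphi(B,z)$ of multisets $B\supseteq B_0$ and prices $z\in\mathcal Z$ is a *priced family of range $W$* if:

1. the gain $\Delta_i(B,z)=\varphi(B+i,z)-\varphi(B,z)$ is nonnegative and nonincreasing in $B$;
2. each $\varphi(B,\cdot)$ is convex, with Lipschitz constant $W/\operatorname{diam}\mathcal Z$.

As before, $V(B)=\min_z\varphi(B,z)$. Monotone submodular set functions satisfy the first condition, with repeated items ignored.

**Lemma 1.** *The score (2) is a priced family of range $4akM$.*

## 4 A Soft Minimum over Prices, and Why It Is Needed

A minimum over the $M$ categories alone cannot certify a shortlist, because each category may be served by a different subset of it. The minimum $V$ over all prices does certify it, but may be unchanged by every single addition. We therefore smooth $V$.

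**The soft minimum.** For a priced family and a temperature $\tau>0$, let
$$
\Psi_\tau(B)=-\tau\log\Big[\frac1{\operatorname{vol}\mathcal Z}\int_{\mathcal Z}e^{-\varphi(B,z)/\tau}\,dz\Big].
$$
Let $\pi_B$ be the log-concave probability measure on $\mathcal Z$ with density proportional to $e^{-\varphi(B,z)/\tau}$. The *score* of item $i$ is
$$
\sigma_i=\mathbb E_{\pi_B}\big[1-e^{-\Delta_i(B,z)/\tau}\big],
\qquad\text{so that}\qquad
\Psi_\tau(B+i)-\Psi_\tau(B)=-\tau\log(1-\sigma_i)\ge\tau\sigma_i.\tag{3}
$$
Throughout, $L$ is a number satisfying
$$
L\ge\max\{2,\ \log(2M),\ 1+\log(1+W/\tau)\}.\tag{4}
$$

**(1) It tracks the exact minimum.**

**Lemma 2.** *Let $m$ be the barycenter of $\pi_B$. Then*
$$
V(B)\le\varphi(B,m)\le\mathbb E_{\pi_B}\varphi(B,z)\le\Psi_\tau(B)\le V(B)+\tau ML,
$$
*and also $\mathbb E_{\pi_B}\varphi(B,z)\le V(B)+\tau M$.*

**(2) One item makes progress.**

**Theorem 1 (No stalling).** *There is $r=O(L^5)$ with the following property. Let $0<\varepsilon\le\frac12$, let $T$ be a nonempty multiset, and put $G=\varphi(B+T,m)-\varphi(B,m)$, where $m$ is the barycenter of $\pi_B$. Then some $i\in T$ has*
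$$
\tau\sigma_i\ \ge\ (1-\varepsilon)\min\Big\{\frac{\varepsilon^2\tau}{r},\ \frac{(1-\varepsilon)G-(M+1)\tau}{|T|}\Big\}.
$$

In words, the theorem excludes the situation in which $T$ helps at every price while each of its items helps only rarely. In that situation we could draw $r$ typical prices whose average is $m$ and discard the items that help at any of them. By convexity, the remaining items would be useless at $m$. But each item is rarely discarded, so by submodularity the remaining items would keep most of the gain $G$ at $m$.

## 5 Greedy Selection and Its Guarantees

**Algorithm.** The procedure only adds items, and its temperatures are fixed in advance.

> **Algorithm 1: Greedy on the soft minimum over prices**
>
> *Input:* a priced family, temperatures $\tau_1,\tau_2,\dots$, and an accuracy $\varepsilon\le\frac12$.
>
> 1. Set $B\leftarrow B_0$.
> 2. For each temperature in turn, add to $B$ an item whose score (3) is at least $1-\varepsilon$ times the largest score.
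> 3. Return $B$.

**General families.** The two classical guarantees for submodular greedy both survive the minimum over prices.

**Theorem 2.** *Let $\varphi$ be a priced family of range $W$. Suppose that $V(B_0+T)\ge v$ for some $T$ with $|T|\le t$.*

*(a) Let $0<\delta\le D$ with $v-V(B_0)\le D$. Let $d\ge M$ and $L=C\log(2d+W/\delta)$. A schedule depending only on $t,d,D,\delta,W$ reaches $V(B)\ge v-\delta$ in*
$$
O\big((t+dL^6)\log(2D/\delta)\big)\quad\text{steps}.
$$

*(b) Let $B_0=\emptyset$, $V(\emptyset)\ge0$, $v>0$ and $L=C\log(2M+W/(\varepsilon v))$. If $t\ge CML^6/\varepsilon^3$, then $t$ steps at temperature $\varepsilon v/(ML)$ give*
$$
V(B)\ge(1-1/e-4\varepsilon)\,v.
$$

**Determinants.** Our main result applies this to the score (2).

**Theorem 3 (Fair selection by greedy).** *Let $0<\varepsilon\le\frac12$ and $L=C\log\big(a(k+M)\log(4/\rho)/\varepsilon\big)$. There is a schedule, depending only on $k,M,a,\rho,\varepsilon$, with the following property. From any $k$ starting items, Algorithm 1 with accuracy $\varepsilon/13$ returns a shortlist of size*
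$$
N=O\big((k+M)L^7/\varepsilon^5\big)
$$
*with $V(B)\ge\Phi^\star+k\log(N/k)-\varepsilon k$. Consequently,*
$$
\Phi(\mu_B)\ge\Phi^\star-(1+\varepsilon)k .
$$

There is no assumption on overlap or on near-duplicates. The floor and the ridge affect only the step count, through powers of $\log\log(1/\mathrm{LO})$ and $\log\log(1/\rho)$.

**Returning a subset.** Suppose each category has a lower and an upper quota, and some $k$-subset meets them all. Let $\mathrm{OPT}$ be the largest determinant of such a subset. With overlap, meeting quotas exactly already encodes set cover, so we allow a deviation in that case.

**Corollary 1 (Quotas).** *In both parts the shortlist has size $\tilde O(k+M)$.*

*(a) Let the categories overlap arbitrarily, let $0<\delta\le1$, and take $a=k(2+\log(2/\rho))/\delta$. One obtains $\mu_B$ whose expected counts $\bar n_q$ violate the quotas by at most $\delta$ in total, and*
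$$
\mathbb E\log\det K_S\ge\log\mathrm{OPT}-(1+\varepsilon)k.
$$
*Put $\gamma=\varepsilon/(1+\log(2/\rho))$ and $\Lambda=\log(4M/\gamma)$. With probability at least $\gamma/2$, a sample satisfies*
$$
\det K_S\ge e^{-(1+2\varepsilon)k}\,\mathrm{OPT},\qquad |n_q(S)-\bar n_q|\le C\big(\sqrt{\bar n_q\Lambda}+\Lambda\big)\quad\text{for all }q.
$$

*(b) Let the categories partition the pool, with exact quotas $\kappa_q\ge1$ summing to $k$. One obtains a shortlist containing a subset that meets every quota exactly and has $\det K_S\ge\frac12e^{-(1+\varepsilon)k}\,\mathrm{OPT}$.*

In case (b), the algorithm of [4], run on the shortlist alone, returns an exactly feasible $e^{O(k)}$-approximation.

The same method screens independent sets of any matroid.

**Corollary 2 (Matroids).** *Consider a matroid of rank $k$, weights in $\{1,\dots,w_{\max}\}$, and $M$ integer upper quotas. After $(k+M)\operatorname{polylog}(2kMw_{\max})$ greedy steps, the linear relaxation restricted to the shortlist has value at least the integer optimum over the whole pool minus $\frac12$. If the categories are disjoint, the shortlist contains an exact optimum.*

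## 6 What the Guarantee Costs

**Number of steps.** Call a procedure *incremental* if, at each step, it ranks all possible items by any rule and receives the top-ranked item of the pool. Its output must be supported on the items received. Such a procedure plainly needs $k$ steps. The term $M$ is needed too.

**Proposition 2.** *Let $k=2$, $a=5$ and $M\ge3$. A deterministic incremental procedure that always returns $\mu$ with $\Phi(\mu)\ge\Phi^\star-2k$ needs more than $M/(16\log M)$ steps on some pool.*

**Time.** Each step is one sweep through the pool, together with work on the shortlist.

**Proposition 3.** *Suppose $h$ can be evaluated in polynomial time. With probability at least $0.99$, the guarantee of Theorem 3 is attained with*
$$
n(k+M)(p+M)\,(L\log(2n)/\varepsilon)^{O(1)}+\operatorname{poly}\big(k,M,p,a,\log\tfrac2\rho,\tfrac1\varepsilon,\log n\big)
$$
*arithmetic operations.*

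For comparison, the greedy selector of [1] costs $O(nk(p+k+M))$.

**Communication.** An item's score depends only on that item and the shortlist. Suppose the pool is split arbitrarily among machines. At each step every machine reports its best score, and the winner broadcasts one item. This sends $\tilde O(k+M)$ items in total and $\tilde O(k+M)$ scores per machine. Interaction thus reduces the one-round loss $k^{\Omega(k)}$ of [10] to $e^{O(k)}$, even under exact partition quotas.

## 7 Discussion and Future Work

One-item updates are enough for fair selection, provided that they build a longer list and are scored against all category prices at once.

The result has three limits. The additive guarantee concerns one shared determinant plus a count reward, which is the count regime of [1], rather than $M$ unrelated kernels. With overlap, a single sampled subset meets the quotas only approximately. Finally, the logarithmic powers and the work on the shortlist are large, and we report no experiments. It would be useful to know whether Theorem 1 holds with constant $r$.

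## A Technical Appendix

### A.1 Priced determinants

The polynomial $P$ is homogeneous, multiaffine and real stable [20]. We use three standard consequences.

- **(S1)** $\partial_i\partial_j\log P\le0$ for all $i,j$, at nonnegative points where $P>0$ [20].
- **(S2)** $P(x+y)^{1/k}\ge P(x)^{1/k}+P(y)^{1/k}$ for $x,y\ge0$ [21].
- **(S3)** Under $\mu_B$, each count is distributed as a sum of independent Bernoulli variables [20].

**Proof of Lemma 1.** The coefficients of $P$ are nonnegative, so gains are nonnegative. They are nonincreasing by (S1). As functions of $z$, the two terms of (2) are a maximum and a log-sum-exp of affine functions with slopes in $[-k,k]^M$. Each is convex and $k\sqrt M$-Lipschitz, and $\operatorname{diam}\mathcal Z=2a\sqrt M$. ∎

**Proof of Proposition 1.** Write $b^S=\prod_{i\in S}b_i$. For a distribution $\mu$ on $k$-subsets of the support of $B$, let
$$
F(\mu,z)=g(z)+\mathbb E_\mu\Big[\log\det K_S+z\cdot\mathbf n(S)+\log\frac{b^S}{\mu(S)}\Big].
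$$
By the Gibbs variational principle, $\max_\mu F(\mu,z)=\varphi(B,z)$, and the maximizer is unique. The function $F$ is continuous, concave in $\mu$ and convex in $z$. Hence every minimizing price belongs to a saddle point, whose other component must be $\mu_B$. By (1),
$$
V(B)=\min_zF(\mu_B,z)=\Phi(\mu_B)+\mathbb E_{\mu_B}\log\frac{b^S}{\mu_B(S)}.
$$
By Jensen's inequality, the last term is at most $\log\sum_Sb^S\le\log(N^k/k!)\le k\log(N/k)+k$. ∎

### A.2 Averaging a few typical prices

**Lemma 3.** *Let $\pi$ have a log-concave density on a convex body $\mathcal Z\subset\mathbb R^M$, with barycenter $m$, and let $0<\eta\le1$. There are $r\le C\log^5(2M/\eta)$, fixed weights $\lambda_j>0$ summing to one, and jointly distributed $X_1,\dots,X_r$, each with law $\pi$, such that*
$$
\mathbb E\Big\|\sum_j\lambda_jX_j-m\Big\|\le\eta\operatorname{diam}\mathcal Z .
$$

**Proof.** The covariance of $\pi$ is at most $(\operatorname{diam}\mathcal Z)^2I$. It therefore suffices to obtain error $\eta$ for isotropic $\pi$. By appending independent uniform coordinates, and projecting them away at the end, we may work in dimension $\nu=\max\{M,\lceil1/\eta\rceil,\nu_0\}$, where $\nu_0$ is a large constant.

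*Localization.* We use the following facts from [17, Section 2 and (44)], together with the bounds (10) and (33) there. Let $m(t,\theta)$ and $A(t,\theta)$ be the barycenter and covariance of the measure proportional to $e^{\theta\cdot x-t\|x\|^2/2}\pi(dx)$. Both are bounded and Lipschitz in $\theta$, uniformly in $t$. For a standard Brownian motion $w$, solve
$$
d\theta_t=dw_t+m(t,\theta_t)\,dt,\qquad\theta_0=0,\tag{5}
$$
and put $A_t=A(t,\theta_t)$. Then:

- $0\preceq A_t\preceq I/t$, and $\int_0^\infty A_t\,dw_t$ has law $\pi$;
- with $t_0=c/\log^2\nu\le1$, we have $\frac12I\preceq A_t\preceq2I$ on all of $[0,t_0]$ with probability at least $1-\nu^{-20}$.

Let $\widehat A_t$ be $A_t$ with its eigenvalues clipped to $[\frac12,2]$.

Call a random vector *small* if it equals $\int_0^{t_0}H_t\,d\beta_t$, where $\beta$ is a finite-dimensional Brownian motion in some filtration and $H$ is progressively measurable with $HH^\top\preceq I/8$. Put $q=\max\{65,\lceil32/t_0^2\rceil\}$.

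*Claim.* Given a small $Y$, an extension of the probability space carries $X^1,\dots,X^q$, each with law $\pi$, and a small $Y'$ such that
$$
\frac1q\sum_jX^j=Y-\tfrac12Y'\quad\text{with probability at least }1-q\nu^{-20}.\tag{6}
$$

To prove the claim, write $Y=\int_0^{t_0}H\,d\beta$ and take fresh independent Brownian motions $\beta^1,\dots,\beta^q$ in $\mathbb R^\nu$. We run $q$ copies of (5). On $[0,t_0]$ their driving noises $w^j$ are defined by
$$
C_j=(\widehat A^j)^2-HH^\top,\qquad
D_j=\frac q{q-2}\Big(C_j-\frac{\sum_lC_l}{q(q-1)}\Big),
$$
$$
\widehat A^j\,dw^j=H\,d\beta+D_j^{1/2}d\beta^j-\frac1q\sum_lD_l^{1/2}d\beta^l.\tag{7}
$$
Since $I/8\preceq C_j\preceq4I$ and $q\ge65$, we have $D_j\succeq I/16$. The joint system for $\theta^1,\dots,\theta^q$ thus has bounded coefficients that are Lipschitz in the state, so it has a strong solution.

We have $\sum_lD_l=\frac q{q-1}\sum_lC_l$. The covariation rate of the right side of (7) is therefore
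$$
HH^\top+\Big(1-\frac2q\Big)D_j+\frac1{q^2}\sum_lD_l=HH^\top+C_j=(\widehat A^j)^2 .
$$
By Lévy's characterization, each $w^j$ is a standard Brownian motion. Averaging (7) over $j$ gives
$$
\frac1q\sum_j\int_0^{t_0}\widehat A^j\,dw^j=Y.
$$

After time $t_0$, continue the $w^j$ with fresh, mutually independent Brownian increments. Set
$$
X^j=\int_0^\infty A^j\,dw^j,\qquad Y'=-\frac2q\sum_j\int_{t_0}^\infty A^j\,dw^j .
$$
Each $X^j$ has law $\pi$, and (6) holds whenever no clipping occurred. The martingale defining $Y'$ has covariation rate at most $4I/(qt^2)$. The time change $s=t_0-t_0^2/t$ maps $[t_0,\infty)$ onto $[0,t_0)$ and turns this bound into $4I/(qt_0^2)\preceq I/8$. So $Y'$ is small, which proves the claim.

*Iteration.* Start from $Y_1=0$ and apply the claim $J=\lceil3\log_2\nu\rceil$ times, with $Y_{l+1}=Y_l'$. Give each vector of round $l$ the weight $2^{-l}/(q(1-2^{-J}))$. If (6) holds in every round, the weighted sum telescopes to
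$$
-\frac{2^{-J-1}}{1-2^{-J}}\,Y_{J+1}.
$$
Both $Y_{J+1}$ and the weighted sum have second moment at most $\nu$. Using Cauchy–Schwarz on the exceptional event, the expected norm of the weighted sum is at most
$$
2^{-J}\sqrt\nu+\sqrt{Jq\,\nu^{-19}}\le1/\nu\le\eta .
$$
Finally, $r=Jq=O(\log^5\nu)$. ∎

### A.3 The soft minimum

**Proof of Lemma 2.** The first inequality is the definition of $V$, and the second is Jensen's. The third follows from
$$
\Psi_\tau(B)=\mathbb E_{\pi_B}\varphi+\tau\,\mathrm{KL}(\pi_B\,\|\,\text{uniform}).
$$

Translate a minimizer of $\varphi(B,\cdot)$ to the origin, and put $f=(\varphi(B,\cdot)-V(B))/\tau$. For $\alpha=\tau/(\tau+W)$ we have $f\le1$ on $\alpha\mathcal Z$. Hence $\Psi_\tau(B)\le V(B)+\tau+\tau M\log(1/\alpha)$, and (4) gives the fourth inequality.

For any $\alpha\in(0,1)$, convexity gives $f(\alpha z)\le\alpha f(z)$, so $\int_{\mathcal Z}e^{-f}\ge\alpha^M\int_{\mathcal Z}e^{-\alpha f}$. Equivalently, $\mathbb E_{\pi_B}e^{(1-\alpha)f}\le\alpha^{-M}$. Apply Jensen's inequality and let $\alpha\to1$ to get $\mathbb E_{\pi_B}f\le M$. ∎

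**Proof of Theorem 1.** Apply Lemma 3 to $\pi_B$ with $\eta=\tau/(\tau+W)$. By (4), the number of copies is at most $r=CL^5$. Write $\Delta_i(z)=\Delta_i(B,z)$ and $\bar\Delta_i=\min\{\Delta_i,\varepsilon\tau\}$. Since $1-e^{-x}\ge(1-\varepsilon)x$ on $[0,\varepsilon]$,
$$
\tau\sigma_i\ge(1-\varepsilon)\,\mathbb E_{\pi_B}\bar\Delta_i.\tag{8}
$$
If some $i\in T$ has $\pi_B(\Delta_i>\varepsilon\tau)\ge\varepsilon/r$, then (8) gives the first term of the minimum. Assume that no item does.

List $T$ as $i_1,\dots,i_t$, and define the random index set
$$
J=\{l:\ \Delta_{i_l}(X_j)\le\varepsilon\tau\text{ for every }j\}.
$$
By the union bound, $\Pr(l\in J)\ge1-\varepsilon$ for each $l$. Let $T_J$ be the corresponding part of $T$.

*Lower bound.* Let $p_l=\Delta_{i_l}(B+i_1+\dots+i_{l-1},m)$. These numbers are nonrandom, nonnegative, and sum to $G$. Diminishing gains give $\varphi(B+T_J,m)\ge\varphi(B,m)+\sum_{l\in J}p_l$. Therefore
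$$
\mathbb E\,\varphi(B+T_J,m)\ge\varphi(B,m)+(1-\varepsilon)G.
$$

*Upper bound.* Let $\bar X=\sum_j\lambda_jX_j$. For every outcome, convexity, diminishing gains and the definition of $J$ give
$$
\varphi(B+T_J,\bar X)\le\sum_j\lambda_j\,\varphi(B+T_J,X_j)\le\sum_j\lambda_j\Big[\varphi(B,X_j)+\sum_{l=1}^t\bar\Delta_{i_l}(X_j)\Big].
$$
Replacing $\bar X$ by $m$ on the left costs at most $\eta W\le\tau$ in expectation. Hence
$$
\mathbb E\,\varphi(B+T_J,m)\le\mathbb E_{\pi_B}\varphi(B,z)+\sum_l\mathbb E_{\pi_B}\bar\Delta_{i_l}+\tau .
$$

By Lemma 2, $\mathbb E_{\pi_B}\varphi(B,z)-\varphi(B,m)\le\tau M$. Combining the two bounds,
$$
\sum_l\mathbb E_{\pi_B}\bar\Delta_{i_l}\ge(1-\varepsilon)G-(M+1)\tau .
$$
Apply (8) to the largest term. ∎

### A.4 Guarantees for greedy

Both $V$ and $\Psi_\tau$ are nondecreasing in $B$. Taking the constant in the definition of $L$ large enough ensures (4) at every temperature below.

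**Proof of Theorem 2.** We may assume that $T$ is nonempty.

(a) We show that $O(t+dL^6)$ steps turn a bound $V(B)\ge v-D'$, with $D'\ge\delta$, into $V(B)\ge v-D'/2$. Applying this to $D'=D,D/2,\dots$ proves the claim.

Use $\tau=D'/(16dL)$. While $V(B)<v-D'/2$, Lemma 2 gives
$$
G\ge v-V(B)-\tau M\ge7D'/16,\qquad\text{so}\qquad \tfrac12G-(M+1)\tau\ge3D'/32 .
$$
By Theorem 1 with parameter $\frac12$ and by (3), each such step raises $\Psi_\tau$ by at least
$$
c\min\{\tau/r,\ D'/t\}\ge c'D'/(t+dL^6).\tag{9}
$$
Initially $\Psi_\tau\ge v-D'$. As long as $V(B)<v-D'/2$, Lemma 2 gives $\Psi_\tau\le V(B)+D'/16<v$. So there are $O(t+dL^6)$ such steps.

(b) We have $\Psi_\tau\ge0$ and $(M+1)\tau\le\varepsilon v$. The assumption on $t$ gives $\varepsilon^2\tau/r\ge v/t$, and Lemma 2 gives $G\ge v-\Psi_\tau(B)$. While $\Psi_\tau\le(1-4\varepsilon)v$, each step therefore raises $\Psi_\tau$ by at least
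$$
(1-\varepsilon)^2\,\frac{(1-\varepsilon)(v-\Psi_\tau)-\varepsilon v}{t}\ge\frac{(1-4\varepsilon)v-\Psi_\tau}{t}.
$$
After $t$ steps, $\Psi_\tau\ge(1-1/e)(1-4\varepsilon)v$. Finally, $V(B)\ge\Psi_\tau-\varepsilon v$ by Lemma 2. ∎

**Proof of Theorem 3.** We take accuracy $\varepsilon\le1/12$ and prove the bound with $13\varepsilon$ in place of $\varepsilon$. Let $S^\star$ attain $\Phi^\star$, and put
$$
d=k+M,\qquad\tau=\frac{\varepsilon^2k}{dL},\qquad s=\Big\lceil\frac{e\,r}{\varepsilon^2\tau}\Big\rceil .
$$
Then $sk=O(dL^6/\varepsilon^4)$ and $s\ge e/\varepsilon$. Write $jS^\star$ for the multiset with $j$ copies of each item of $S^\star$. By (S2) and (1), for every $z$,
$$
e^{\varphi(B+jS^\star,z)/k}\ge e^{\varphi(B,z)/k}+j\,e^{\Phi^\star/k}.\tag{10}
$$

*Stage 1.* By (10), $T=sS^\star$ attains the target $v=\Phi^\star+k\log s$. Since $V(B_0)=\Phi(B_0)$,
$$
v-V(B_0)\le D:=k\log(2s/\rho)+akM.
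$$
Apply Theorem 2(a) with $\delta=k$ and $t=sk$. After $N_1=O(dL^7/\varepsilon^4)$ steps, $V(B)\ge\Phi^\star+k\log(s/e)$.

*Stage 2.* Take $N_2=\lceil(k+N_1)/\varepsilon\rceil$ further steps at temperature $\tau$, and track
$$
Y=e^{(\Psi_\tau(B)-\Phi^\star)/k}.
$$
Throughout this stage $Y\ge s/e$. Thus $Y\ge1/\varepsilon$ and $\varepsilon^2\tau/r\ge1/Y$.

At a given step, compare with $T=jS^\star$ for $j=\lceil\varepsilon Y\rceil$, so that $\varepsilon\le j/Y\le2\varepsilon$. By (10) and $\varphi(B,m)\le\Psi_\tau(B)$,
$$
G\ge k\log(1+j/Y)\ge(1-\varepsilon)jk/Y .
$$
Since $(M+1)\tau\le\varepsilon^2k$,
$$
\frac{(1-\varepsilon)G-(M+1)\tau}{jk}\ge\frac{(1-\varepsilon)^2-\varepsilon}{Y}\ge\frac{1-3\varepsilon}Y.
$$
By Theorem 1, the chosen item raises $\Psi_\tau$ by at least $(1-5\varepsilon)/Y$. It therefore raises $Y$ by at least $(1-5\varepsilon)/k$.

The final size is $N=k+N_1+N_2=O(dL^7/\varepsilon^5)$, and $N_2\ge(1-\varepsilon)N$. So at the end $Y\ge(1-6\varepsilon)N/k$. By Lemma 2,
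$$
V(B)\ge\Psi_\tau(B)-\varepsilon^2k\ge\Phi^\star+k\log(N/k)-13\varepsilon k .
$$
Proposition 1 gives the bound on $\Phi(\mu_B)$. ∎

### A.5 Quotas

**Proof of Corollary 1(a).** Let $h(y)$ be $-a$ times the $\ell_1$ distance from $y$ to the box of quotas. Then $h\le0$ and $\Phi^\star\ge\log\mathrm{OPT}\ge k\log\rho$. Theorem 3 gives the bound on the expected log-determinant. It also gives $-h(\bar{\mathbf n})\le k\log(2/\rho)+2k=a\delta$.

The log-determinant exceeds its mean by at most $k\log(2/\rho)$. By Markov's inequality, it is at least its mean minus $\varepsilon k$ with probability at least $\gamma$. By (S3), Bernstein's inequality and a union bound, the count bounds fail with probability at most $\gamma/2$. ∎

For part (b) we use Gurvits's theorem [22]. If $f$ is a homogeneous real stable polynomial of degree $k$ in $k$ variables with nonnegative coefficients, then the coefficient of $x_1\cdots x_k$ is at least $(k!/k^k)\inf_{x>0}f(x)/\prod_jx_j$.

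**Proof of Corollary 1(b).** Start from a feasible $B_0$ and take $h(y)=-a\|y-\kappa\|_1$, so that $g(z)=-z\cdot\kappa$ on $\mathcal Z$. Choose $a=C'k\log(2k/(\rho\varepsilon))$. Since $N$ depends only polylogarithmically on $a$, a large constant $C'$ ensures $a\ge k\log(2N/\rho)$.

Let $S$ range over $k$-subsets of the support of $B$, and put
$$
c_S=b^S\det K_S,\qquad R(y)=\sum_Sc_S\,y^{\mathbf n(S)},\qquad Q(z)=e^{-z\cdot\kappa}R(e^z).
$$
Then $e^{V(B)}=\min_{\mathcal Z}Q$.

*Removing the box.* Fix $z\in\mathbb R^M$, and write $z_i$ for the price of the category of item $i$. Adding a constant to all prices leaves $Q$ unchanged. So we may assume that the $k$-th largest $z_i$ over the support of $B$ is zero. With sums over that support, define
$$
E_z(S)=\sum_{i\notin S}z_i^++\sum_{i\in S}z_i^-,\qquad\text{so that}\qquad Q(z)=e^{E_z(B_0)}\sum_Sc_Se^{-E_z(S)}.
$$
Some $S$ has $E_z(S)=0$, so the last sum is at least $\rho^k$.

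Clip $z$ coordinatewise to $z'\in\mathcal Z$. Then $E_{z'}(B_0)\le E_z(B_0)$, and each $E_{z'}(S)$ either equals $E_z(S)$ or is at least $a$. The sum therefore grows by at most $(2N)^ke^{-a}\le\rho^k$. Hence $Q(z')\le2Q(z)$, and $\inf_{\mathbb R^M}Q\ge e^{V(B)}/2$.

*Extracting a subset.* In $R$, replace each $y_q$ by a sum of $\kappa_q$ new variables. This preserves stability. Let $R_\kappa$ be the coefficient of $y^\kappa$. Gurvits's theorem and the AM–GM inequality give
$$
R_\kappa\prod_q\kappa_q!\ \ge\ \tfrac12e^{-k}e^{V(B)}\prod_q\kappa_q^{\kappa_q}.
$$
Let $D_B$ be the largest determinant of a feasible subset of $B$, and let $N_q$ be the total multiplicity of category $q$. Then $R_\kappa\le D_B\prod_qN_q^{\kappa_q}/\kappa_q!$. By AM–GM, $\prod_q(N_q/\kappa_q)^{\kappa_q}\le(N/k)^k$. Thus $D_B\ge\frac12e^{-k}(k/N)^ke^{V(B)}$, and Theorem 3 finishes the proof. ∎

**Proof of Corollary 2.** Let $\kappa\in\{0,\dots,k\}^M$ be the quotas, let $\mathcal Z=[0,w_{\max}]^M$, and put
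$$
\varphi(B,z)=z\cdot\kappa+\max_{I\subseteq B\text{ independent}}\ \sum_{i\in I}(w_i-z\cdot\chi_i).
$$
Weighted rank functions are monotone and submodular, so this is a priced family of range $O(kMw_{\max})$.

By minimax, $V(B)$ is the maximum, over the independent-set polytope of $B$, of the weight minus $w_{\max}$ times the total excess over the quotas. Decreasing coordinates removes any excess at no greater cost than this penalty. So $V(B)$ is the value of the linear relaxation on $B$.

Apply Theorem 2(a) with $B_0=\emptyset$, an optimal set $T$, $D=kw_{\max}$ and $\delta=\frac12$. For disjoint categories the relaxation is integral by Edmonds's matroid intersection theorem, so its value is the optimum. ∎

### A.6 Costs

**Proof of Proposition 2.** All items have the same features, so all pairs have the same determinant. Identify an item with $v=2\chi-\mathbf 1\in\{\pm1\}^M$, and let $h(y)=-5\|y-\mathbf 1\|_1$. An antipodal pair has $h=0$. For any distribution on received pairs, $\mathbb E\,\mathbf n(S)-\mathbf 1$ is a convex combination of received vectors.

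An adversary starts with the whole cube as the pool. It maintains a vector $x$ in the span $F$ of the received vectors, with $x\cdot v=1$ for each of them. Initially $x=0$. Before each answer, it deletes every unreceived $v$ with
$$
|x\cdot v|>2\sqrt{\log M}\,\|x\|\qquad\text{or}\qquad\|\operatorname{proj}_Fv\|^2>M/2 .
$$
It then returns the top-ranked remaining item. All answers are consistent with the final pool.

Suppose there are $t\le M/(16\log M)$ steps. By Hoeffding's inequality, the first test deletes at most a fraction $2/M^2$ of the cube per step. For uniform $v$, the variable $\|\operatorname{proj}_Fv\|^2$ has mean at most $t\le M/4$ and variance at most $2t$. By Chebyshev's inequality, the second test deletes at most a fraction $32t/M^2$ per step. In total less than half of the cube is deleted, so an antipodal pair survives.

When a new $v$ is received, let $v_\perp$ be its component orthogonal to $F$, and update
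$$
x\leftarrow x+(1-x\cdot v)\,v_\perp/\|v_\perp\|^2 .
$$
This raises $\|x\|^2$ by at most $(4+16\|x\|^2\log M)/M$. So $\|x\|^2+1/(4\log M)$ grows by a factor of at most $1+16\log M/M$ per step, and it ends at most $e/(4\log M)<1$.

Every convex combination of received vectors has inner product $1$ with $x$, and hence norm at least $1$. The loss is therefore at least $5>2k$. ∎

**Proof of Proposition 3.** The proof of Theorem 3 uses only two lower bounds on the largest score. In Stage 1 the bound is $c\min\{1/r,\ dL/(sk)\}$, by (9). In Stage 2 it is $(1-4\varepsilon)/(\tau Y)$, and it is needed only while $Y<N/k$. Both are at least $(\varepsilon/L)^{O(1)}$. After rescaling $\varepsilon$, it therefore suffices to estimate all scores within an additive $\xi=(\varepsilon/L)^{O(1)}$.

The value of $P$ on a shortlist is, up to sign, a coefficient of a characteristic polynomial. Evaluating $g$ is a concave maximization. So $\pi_B$ can be sampled, with negligible error in total variation, in polynomial time [23]. By Hoeffding's inequality, $O(\xi^{-2}\log(nN))$ samples per step suffice for all items and all steps.

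Fix a sample $z$ and put $x_j=b_je^{z\cdot\chi_j}$. Since $P$ is multiaffine,
$$
\Delta_i=\log\big(1+e^{z\cdot\chi_i}\,\partial_iP(x)/P(x)\big).
$$
Items already in $B$ are evaluated directly. For $i\notin B$, the Schur complement formula gives
$$
\partial_iP(x)=\sum_{|S|=k-1}x^S\det K_S\,\Big(\rho+u_i^\top\big(I-U_S^\top K_S^{-1}U_S\big)u_i\Big)=c_0+u_i^\top Hu_i .
$$
Here $c_0\ge0$ and $H\succeq0$ do not depend on $i$, and $O(p^2)$ evaluations on test vectors determine them.

A Gaussian sketch of $H^{1/2}$ with $O(\xi^{-2}\log(nN/\xi))$ rows estimates every $u_i^\top Hu_i$ within a factor $1\pm\xi$. Each sketch row costs $O(p)$ per item, and $z\cdot\chi_i$ costs $O(M)$. The function $y\mapsto1-(1+y)^{-1/\tau}$ is increasing, concave and zero at zero, so it does not amplify relative errors. Summing over the $N$ steps gives the stated count.

It remains to compute $\mu_B$. Let $z$ minimize $\varphi(B,\cdot)$ within $\eta$, and let $\mu_z$ be the corresponding determinantal distribution. In the notation of Section A.1,
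$$
\mathrm{KL}(\mu_B\,\|\,\mu_z)=\varphi(B,z)-F(\mu_B,z)\le\varphi(B,z)-V(B)\le\eta .
$$
By Pinsker's inequality,
$$
|\Phi(\mu_z)-\Phi(\mu_B)|\le\big(k\log(2/\rho)+akM\big)\sqrt{2\eta}.
$$
An inverse-polynomial $\eta$ suffices, and convex minimization attains it in polynomial time. ∎
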